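# Short Proofs of Learning Guarantees for Imbalanced Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage learning to defer, a router sends each input to one of $p$ fixed experts, some of which may rarely be the best choice. Cortes, Mao, Mohri and Zhong (2026) address this imbalance with expert-dependent margins and derive their algorithm, MILD, from a cost-sensitive margin bound. We give a simpler proof of that bound. A choice between two hypotheses, made by reading one random sign, replaces the vector contraction lemma and the Khintchine inequality behind it. The proof needs no additional assumption and lowers the coefficient of the complexity term from $4\sqrt{2p}$ to $4$. The paper's other theorem, a consistency bound, cannot be proved as stated: we show that it fails whenever the margins are not all equal. A single descent step proves its equal-margin case, a corrected bound with an optimal additive term, and the original inequality for a reweighted loss.

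## 1. Introduction

A prediction system with several pretrained models must decide which one should handle each input. This is the problem of *two-stage learning to defer* (Mao et al., 2023b). When one expert is best on most inputs, a learned router may neglect the others.

Cortes et al. (2026), cited below as [CMMZ], treat this as cost-sensitive classification with one confidence margin per expert, extending Cortes et al. (2025a). Their main result is a margin bound [CMMZ, Theorem 4.1], from which they obtain both their training objective and their choice of margins. They also state a consistency bound for the resulting surrogate loss [CMMZ, Theorem 5.1].

Their proof of the margin bound estimates the variation of the loss in the $\ell_1$ norm, converts to $\ell_2$, and applies the vector contraction lemma (Maurer, 2016; Cortes et al., 2016). That lemma in turn uses the Khintchine inequality with the constant of Szarek (1976). We know of no simpler earlier proof (see Appendix A). Yet the change in the margin loss between two hypotheses is controlled by the single score that changes most. Can the bound be proved by looking at that score alone?

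**Our contributions.** In Section 3, we answer this question positively and obtain the full margin bound with a smaller constant. The only result we import is the textbook Rademacher bound for $[0,1]$-valued functions, which the original proof also uses. In Section 4, we show that the consistency bound is false for unequal margins, give a short proof of its correct form, and apply it to deferral. Complete proofs are in Appendices B–D.

## 2. Preliminaries

Let $\mathcal X$ be an input space and $[p]=\{1,\dots,p\}$, with $p\ge2$. Let $\mathcal P$ be a distribution over $\mathcal X\times[p]$, and let $S=((x_i,k_i))_{i=1}^m$ be an i.i.d. sample from it. A hypothesis set $\mathcal F$ is a nonempty family of functions $f\colon\mathcal X\times[p]\to\mathbb R$. The prediction of $f$ is $\mathsf f(x)=\operatorname{argmax}_k f(x,k)$, with ties going to the largest index. As usual, all suprema and infima over $\mathcal F$ are assumed measurable. We write $e_k$ for the $k$th coordinate vector of $\mathbb R^p$.

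Given costs $c(x,k,k')\in[0,1]$ with $c(x,k,k)=0$, the target loss is
$$
\mathsf L(f,x,k)=c(x,k,\mathsf f(x)).
$$
The definition in [CMMZ] also multiplies by the indicator that $k$ has nonpositive margin. That indicator equals one whenever $k\ne\mathsf f(x)$, so the two definitions agree. For any loss $\ell$, we write $\mathcal E_\ell(f)$ for its expectation and $\mathcal E^*_\ell(\mathcal F)=\inf_{f\in\mathcal F}\mathcal E_\ell(f)$.

We use the following standard result.

**Rademacher bound** (Mohri et al., 2018, Theorem 3.3). Let $\mathcal G$ be a family of $[0,1]$-valued functions and $S=(z_1,\dots,z_m)$ an i.i.d. sample. Put $\widehat{\mathfrak R}_S(\mathcal G)=\frac1m\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent uniform signs. For $\delta\in(0,1)$, each of the quantities
$$
2\,\mathbb E_S\widehat{\mathfrak R}_S(\mathcal G)+\sqrt{\frac{\log(1/\delta)}{2m}},
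\qquad
2\,\widehat{\mathfrak R}_S(\mathcal G)+3\sqrt{\frac{\log(2/\delta)}{2m}}
$$
is an upper bound on $\sup_{g\in\mathcal G}\{\mathbb Eg-\frac1m\sum_ig(z_i)\}$ with probability at least $1-\delta$.

## 3. Imbalanced Cost-Sensitive Classification

**A. Margin loss and complexity.** Fix positive margins $\boldsymbol\rho=(\rho_1,\dots,\rho_p)$ and let $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. The margin loss of [CMMZ] is
$$
\mathsf L_{\boldsymbol\rho}(f,x,k)=\max_{k'\in[p]}\;c(x,k,k')\,\Phi_{\rho_k}\big(f(x,k)-f(x,k')\big),
$$
and $\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)$ denotes its average over $S$. With independent uniform signs $\epsilon_{ik}$, the class-sensitive Rademacher complexities are
$$
\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F)=\frac1m\,\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_{i=1}^m\sum_{k=1}^p\epsilon_{ik}\frac{f(x_i,k)}{\rho_{k_i}},
\qquad
\mathfrak R_{m,\boldsymbol\rho}(\mathcal F)=\mathbb E_S\,\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F).
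$$
Both lie in $[0,+\infty]$, since the sum has mean zero for each fixed $f$.

**B. Margin bounds.** The following is our main result.

**Theorem 1 (Margin bound).** *Take any hypothesis set $\mathcal F$, any $\boldsymbol\rho>\mathbf 0$ and any $\delta\in(0,1)$. Each inequality below holds simultaneously for all $f\in\mathcal F$ with probability at least $1-\delta$:*
$$
\begin{aligned}
\mathcal E_{\mathsf L}(f)&\le\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)+4\,\mathfrak R_{m,\boldsymbol\rho}(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2m}},\\
\mathcal E_{\mathsf L}(f)&\le\widehat{\mathcal E}_{S,\boldsymbol\rho}(f)+4\,\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F)+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{aligned}
$$

Appendix B contains the proof. Theorem 4.1 of [CMMZ] is the same statement with $4\sqrt{2p}$ in place of $4$, so it follows at once. In their explicit bound for norm-constrained classes (Corollary 4.2), the coefficient $4\sqrt2\,p$ accordingly becomes $4\sqrt p$.

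## 4. Consistency under Expert Imbalance

### 4.1. Class-Independent Costs

Now let $\mathsf L(f,x,k)=C(x)1_{\mathsf f(x)\ne k}$. We allow any $C\ge0$ with finite mean $\overline C=\mathbb E[C(x)]$. Under the normalization of Section 2, $\overline C\le1$. The surrogate loss of [CMMZ] is
$$
\widetilde{\mathsf L}_{\boldsymbol\rho}(f,x,k)=C(x)\,\ell_k(f(x,\cdot)),
\qquad
\ell_k(u)=\log\sum_{j=1}^pe^{(u_j-u_k)/\rho_k}.
$$
For a loss $\ell$, define the expected conditional regret
$$
\Delta_\ell(f)=\mathbb E_x\Big[\mathbb E_{k|x}\,\ell(f,x,k)-\inf_{g\in\mathcal F}\mathbb E_{k|x}\,\ell(g,x,k)\Big].
$$
In [CMMZ], this is written $\mathcal E_\ell(f)-\mathcal E^*_\ell(\mathcal F)+\mathcal M_\ell(\mathcal F)$, where $\mathcal M_\ell$ is the minimizability gap. Their Theorem 5.1 asserts that, for complete $\mathcal F$ and every $\boldsymbol\rho>\mathbf 0$,
$$
\Delta_{\mathsf L}(f)\le\sqrt{2\,\Delta_{\widetilde{\mathsf L}_{\boldsymbol\rho}}(f)}\qquad\text{for all }f\in\mathcal F.\tag{1}
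$$

Following Cortes et al. (2025b), we call $\mathcal F$ *complete* if $\{f(x,\cdot):f\in\mathcal F\}=\mathbb R^p$ for every $x$. The definition in [CMMZ] asks only that each score separately range over $\mathbb R$, but their proof prescribes all $p$ scores at once. Under the weaker definition, (1) fails even for equal margins (Appendix D).

### 4.2. Consistency Bounds

Inequality (1) is false even when $\mathcal F$ is the family $\mathcal F_{\rm all}$ of all measurable functions.

**Example.** Take a single input, $C=1$, $p=2$, $\boldsymbol\rho=(2,1)$, and label probabilities $(3/5,2/5)$. As a function of $t=f(x,1)-f(x,2)$, the surrogate risk is
$$
\tfrac35\log(1+e^{-t/2})+\tfrac25\log(1+e^t).
$$
This function is convex, tends to $+\infty$ in both directions, and has derivative $1/20$ at zero. Its minimizer is therefore negative and predicts label 2. At the minimizer, (1) reads $1/5\le0$.

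To state what is true, let $\rho_{\min}$ and $\rho_{\max}$ be the smallest and largest margins, and define
$$
\kappa=\frac{\rho_{\max}-\rho_{\min}}{\rho_{\max}+\rho_{\min}},
\qquad
\widetilde{\mathsf L}^{\,\rm w}_{\boldsymbol\rho}(f,x,k)=\frac{\rho_k}{\rho_{\min}}\,\widetilde{\mathsf L}_{\boldsymbol\rho}(f,x,k).
$$

**Theorem 2 ($\mathcal F$-consistency bounds).** *If $\mathcal F$ is complete and $\boldsymbol\rho>\mathbf 0$, then every $f\in\mathcal F$ satisfies*
$$
\Delta_{\mathsf L}(f)\le\sqrt{2\,\overline C\,\Delta_{\widetilde{\mathsf L}^{\,\rm w}_{\boldsymbol\rho}}(f)}\tag{2}
$$
*and*
$$
\Delta_{\mathsf L}(f)\le\kappa\,\overline C+\sqrt{2\,\overline C\,\Delta_{\widetilde{\mathsf L}_{\boldsymbol\rho}}(f)}.\tag{3}
$$

We prove this in Appendix C. When $\overline C\le1$ and the margins are equal, either inequality gives (1). For arbitrary margins, (2) gives (1) for the reweighted loss. The next result, proved in Appendix D, shows that the additive term in (3) cannot be reduced for any $\boldsymbol\rho$.

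**Theorem 3 (Tightness).** *For every $p\ge2$ and every nonconstant $\boldsymbol\rho>\mathbf 0$, there are a distribution and hypotheses $f_n\in\mathcal F=\mathcal F_{\rm all}$ such that, with $C=1$,*
$$
\Delta_{\mathsf L}(f_n)=\kappa\quad\text{for all }n,
\qquad
\Delta_{\widetilde{\mathsf L}_{\boldsymbol\rho}}(f_n)\to0.
$$

Thus (1) holds for all distributions, complete hypothesis sets and costs in $[0,1]$ exactly when the margins are equal.

### 4.3. Application to Deferral

Let $(x,y)$ be a random input-label pair, let expert $k$ have bounded cost $c_k(x,y)$, and set $\mathsf L_{\rm def}(f,x,y)=c_{\mathsf f(x)}(x,y)$. Choose bounded rewards $\overline c_k\ge0$ such that $c_k+\overline c_k$ does not depend on $k$. This covers both choices in [CMMZ], namely $\overline c_k=1-c_k$ and $\overline c_k=\sum_{j\ne k}c_j$. The MILD loss and its reweighted version are
$$
\mathsf M(f,x,y)=\sum_k\overline c_k(x,y)\,\ell_k(f(x,\cdot)),
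\qquad
\mathsf M^{\rm w}(f,x,y)=\sum_k\frac{\rho_k}{\rho_{\min}}\,\overline c_k(x,y)\,\ell_k(f(x,\cdot)).
$$
Their regrets are defined as before, with $y$ in place of $k$.

**Corollary 4.** *Let $\overline C=\mathbb E\sum_k\overline c_k(x,y)$. If $\mathcal F$ is complete, then every $f\in\mathcal F$ satisfies*
$$
\Delta_{\mathsf L_{\rm def}}(f)\le\sqrt{2\overline C\,\Delta_{\mathsf M^{\rm w}}(f)},
\qquad
\Delta_{\mathsf L_{\rm def}}(f)\le\kappa\overline C+\sqrt{2\overline C\,\Delta_{\mathsf M}(f)}.
$$

*Proof.* As in [CMMZ], put $C(x)=\sum_k\mathbb E[\overline c_k\mid x]$ and give $k$ the conditional probability $\mathbb E[\overline c_k\mid x]/C(x)$. Where $C(x)=0$, use any distribution. The conditional risks of $\mathsf M$ and $\mathsf M^{\rm w}$ then equal those of $\widetilde{\mathsf L}_{\boldsymbol\rho}$ and $\widetilde{\mathsf L}^{\,\rm w}_{\boldsymbol\rho}$. Those of $\mathsf L_{\rm def}$ and $\mathsf L$ both equal $-\mathbb E[\overline c_{\mathsf f(x)}\mid x]$ up to terms independent of $f$. Apply Theorem 2. $\square$

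The example in Section 4.2 is itself a deferral problem, with $c_k=1_{k\ne y}$ and $\overline c_k=1_{k=y}$. It therefore also refutes Corollaries 5.2 and 5.3 of [CMMZ]. It does not bear on their reported experimental results.

## 5. Conclusion

We proved the margin bound underlying MILD by a two-hypothesis comparison, which also removes a factor $\sqrt{2p}$ from its complexity term. The accompanying consistency bound requires equal margins. For unequal margins and unit costs, vanishing surrogate regret leaves a worst-case target regret of exactly $\kappa$. Weighting each expert's term by its margin removes this bias.

## References

- Cortes, C., Kuznetsov, V., Mohri, M., and Yang, S. Structured prediction theory based on factor graph complexity. *NIPS*, 2016.
- Cortes, C., Mao, A., Mohri, M., and Zhong, Y. Balancing the scales: A theoretical and algorithmic framework for learning from imbalanced data. *ICML*, 2025a. arXiv:2502.10381.
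- Cortes, C., Mohri, M., and Zhong, Y. Improved balanced classification with theoretically grounded loss functions. *NeurIPS*, 2025b. arXiv:2512.23947.
- [CMMZ] Cortes, C., Mao, A., Mohri, M., and Zhong, Y. Optimized deferral for imbalanced settings. *ICML*, 2026. arXiv:2604.27723.
- Foster, D. J. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Mao, A., Mohri, M., and Zhong, Y. Cross-entropy loss functions: Theoretical analysis and applications. *ICML*, 2023a. arXiv:2304.07288.
- Mao, A., Mohri, C., Mohri, M., and Zhong, Y. Two-stage learning to defer with multiple experts. *NeurIPS*, 2023b.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.
- Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
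- Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- Nowak-Vila, A., Bach, F., and Rudi, A. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
- Scott, C. Calibrated asymmetric surrogate losses. *Electronic Journal of Statistics*, 6, 2012.
- Struminsky, K., Lacoste-Julien, S., and Osokin, A. Quantifying learning guarantees for convex but inconsistent surrogates. arXiv:1810.11544, 2018.
- Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

## Appendix A. Related Work

**Contraction and margin bounds.** The scalar contraction inequality appears in Ledoux and Talagrand (1991). Replacing one sample point at a time and comparing a pair of hypotheses is the method of Meir and Zhang (2003). Maurer (2016) extended it to vectors, and his argument is the closest to ours. We keep that replacement scheme and simplify the step inside it. Maurer bounds a Euclidean norm by the expected absolute value of a Rademacher sum, using Khintchine's inequality, and then removes the absolute value by symmetry. Selecting a hypothesis from one sign makes both operations unnecessary.

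Our contribution here is the shorter argument, and we claim no priority for the underlying comparison inequality. The constant $4$ could also be reached through Maurer's lemma, by improving the Euclidean Lipschitz estimate in [CMMZ] to $\sqrt2/\rho_k$, but that route still needs Szarek's theorem. Foster and Rakhlin (2019) prove a deeper $\ell_\infty$ contraction inequality with a different right-hand side, which we do not need.

**Consistency.** For unit margins and unit costs, (1) is due to Mao et al. (2023a). Perturbing only the predicted and optimal coordinates is their idea. Their perturbation preserves $\sum_je^{u_j}$, and [CMMZ] combines it with Pinsker's inequality. We use an additive perturbation and the exponential estimate from Hoeffding's lemma. The use of smoothness to obtain quadratic calibration bounds is well established (see, e.g., Nowak-Vila et al., 2019). The least-squares step in our proof of (3) is a form of Kantorovich's inequality.

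For two classes, Scott (2012) showed that uneven margins must be offset by matching class weights for a convex loss to be calibrated. Our counterexample is an instance of this phenomenon, and (2) is a multi-class, quantitative version of that remedy for the logistic loss. Cortes et al. (2025b) combine class weights with class-dependent margins, but set all margins to one in their consistency analysis. Struminsky et al. (2018) give guarantees for inconsistent quadratic surrogates.

## Appendix B. Margin Bound: Proof of Theorem 1

*Proof.* Choosing $k'=\mathsf f(x)$ in the definition of $\mathsf L_{\boldsymbol\rho}$ shows that $0\le\mathsf L\le\mathsf L_{\boldsymbol\rho}\le1$. Fix $S$ and write
$$
\psi_i(f)=\mathsf L_{\boldsymbol\rho}(f,x_i,k_i),
\qquad
v_i(f)=\frac{2f(x_i,\cdot)}{\rho_{k_i}}\in\mathbb R^p,
\qquad
\epsilon_i=(\epsilon_{ik})_{k\in[p]}.
$$
By the Rademacher bound for $\mathcal G=\{\mathsf L_{\boldsymbol\rho}(f,\cdot,\cdot):f\in\mathcal F\}$, it suffices to prove $\widehat{\mathfrak R}_S(\mathcal G)\le2\widehat{\mathfrak R}_{S,\boldsymbol\rho}(\mathcal F)$, that is,
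$$
\mathbb E_\sigma\sup_{h\in\mathcal F}\sum_i\sigma_i\psi_i(h)\le\mathbb E_\epsilon\sup_{h\in\mathcal F}\sum_i\epsilon_i\cdot v_i(h).\tag{4}
$$

Fix $i$, a function $A\colon\mathcal F\to\mathbb R$, and $f,g\in\mathcal F$. Each term in the maximum defining $\psi_i$ is a $1/\rho_{k_i}$-Lipschitz function of a difference of two scores. Hence, for some coordinate $k$ and some sign $s$,
$$
\psi_i(f)-\psi_i(g)\le\|v_i(f)-v_i(g)\|_\infty=s\,\big(v_{ik}(f)-v_{ik}(g)\big).
$$
In the supremum below, choose $h=f$ when $\epsilon_{ik}=s$, and $h=g$ otherwise. The other $p-1$ signs are independent of this choice, so their terms average to zero:
$$
\begin{aligned}
\mathbb E_{\epsilon_i}\sup_h\big[A(h)+\epsilon_i\cdot v_i(h)\big]
&\ge\tfrac12\big[A(f)+s\,v_{ik}(f)\big]+\tfrac12\big[A(g)-s\,v_{ik}(g)\big]\\
&\ge\tfrac12\big[A(f)+\psi_i(f)\big]+\tfrac12\big[A(g)-\psi_i(g)\big].
\end{aligned}
$$
The supremum of the last line over $f$ and $g$ is $\mathbb E_{\sigma_i}\sup_h[A(h)+\sigma_i\psi_i(h)]$. Thus, replacing $\sigma_i\psi_i$ by $\epsilon_i\cdot v_i$ cannot decrease the expected supremum. Make this replacement for $i=1,\dots,m$ in turn, conditioning on the other signs and taking $A=\sum_{j<i}\epsilon_j\cdot v_j+\sum_{j>i}\sigma_j\psi_j$. This proves (4). $\square$

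Every expectation over signs above is a finite average of values in $(-\infty,+\infty]$. The proof therefore requires neither bounded scores nor attained suprema.

## Appendix C. Consistency Bounds: Proof of Theorem 2

*Proof.* Fix $x$. Let $q$ be the conditional distribution of $k$, and let $u=f(x,\cdot)$. Choose $a$ maximizing $q_a$, and set
$$
b=\mathsf f(x),\qquad z=e_a-e_b,\qquad d=q_a-q_b=\mathbb E_q[z_k].
$$
By completeness, the conditional regret of $\mathsf L$ is $C(x)d$, and every $u+tz$ is the score vector at $x$ of some hypothesis.

Since $z_j\in\{-1,0,1\}$, we have $e^{sz_j}\le\cosh s+z_j\sinh s$. Since $u_a\le u_b$, we have $\sum_jz_je^{u_j/\rho_k}\le0$. Consequently, for $s\ge0$,
$$
\sum_je^{u_j/\rho_k+sz_j}\le\cosh(s)\sum_je^{u_j/\rho_k}\le e^{s^2/2}\sum_je^{u_j/\rho_k}.
$$
Taking logarithms with $s=t/\rho_k$ gives, for all $t\ge0$ and all $k$,
$$
\ell_k(u)-\ell_k(u+tz)\ge\frac{t\,z_k}{\rho_k}-\frac{t^2}{2\rho_k^2}.\tag{5}
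$$

*Reweighted loss.* Take $t=\rho_{\min}d$ and multiply (5) by $\rho_k/\rho_{\min}$. The right side is then at least $dz_k-d^2/2$, whose mean under $q$ is $d^2/2$. So the conditional regret of $\widetilde{\mathsf L}^{\,\rm w}_{\boldsymbol\rho}$ is at least $C(x)d^2/2$. The Cauchy–Schwarz inequality gives
$$
\Delta_{\mathsf L}(f)=\mathbb E_x[Cd]\le\sqrt{\overline C\,\mathbb E_x[Cd^2]}\le\sqrt{2\overline C\,\Delta_{\widetilde{\mathsf L}^{\,\rm w}_{\boldsymbol\rho}}(f)}.
$$
This proves (2), and with it the equal-margin case of (1).

*Original loss.* The function $\lambda\mapsto\mathbb E_q[(1-\lambda/\rho_k)^2]$ is minimized at $\lambda^*=\mathbb E_q[\rho_k^{-1}]/\mathbb E_q[\rho_k^{-2}]>0$. Its minimum is at most $\kappa^2$, because the choice $\lambda=2\rho_{\min}\rho_{\max}/(\rho_{\min}+\rho_{\max})$ puts every $\lambda/\rho_k$ in $[1-\kappa,1+\kappa]$. With $w_k=\lambda^*/\rho_k$, Cauchy–Schwarz therefore gives
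$$
\mathbb E_q[w_kz_k]\ge d-\mathbb E_q|1-w_k|\ge d-\kappa,
\qquad
\mathbb E_q[w_k^2]=\frac{(\mathbb E_q[\rho_k^{-1}])^2}{\mathbb E_q[\rho_k^{-2}]}\le1.
$$
Put $\theta=\max\{d-\kappa,0\}$ and take $t=\theta\lambda^*$ in (5). The mean of the right side is at least $\theta(d-\kappa)-\theta^2/2=\theta^2/2$. So the conditional regret of $\widetilde{\mathsf L}_{\boldsymbol\rho}$ is at least $C(x)\theta^2/2$. Since $d\le\kappa+\theta$,
$$
\Delta_{\mathsf L}(f)\le\kappa\overline C+\sqrt{\overline C\,\mathbb E_x[C\theta^2]}\le\kappa\overline C+\sqrt{2\overline C\,\Delta_{\widetilde{\mathsf L}_{\boldsymbol\rho}}(f)},
$$
which is (3). $\square$

## Appendix D. Tightness: Proof of Theorem 3

*Proof.* Choose $a$ and $b$ with $\rho_a=\rho_{\max}$ and $\rho_b=\rho_{\min}$. Use a single input, with label probabilities
$$
q_a=\frac{\rho_a}{\rho_a+\rho_b},\qquad q_b=\frac{\rho_b}{\rho_a+\rho_b},
$$
and zero elsewhere. Discarding the terms $j\notin\{a,b\}$ inside the logarithms shows that the surrogate risk of a score vector $u$ is at least $\varphi(u_a-u_b)$, where
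$$
\varphi(t)=q_a\log(1+e^{-t/\rho_a})+q_b\log(1+e^{t/\rho_b}).
$$
This function is convex and $\varphi'(0)=0$. Every surrogate risk is therefore at least $\varphi(0)=\log2$.

Let $f_n$ give score $0$ to $a$, score $1/n$ to $b$, and score $-n$ to every other label. Its surrogate risk tends to $\log2$, so its surrogate regret tends to zero. It always predicts $b$, so its target regret is $q_a-q_b=\kappa$. $\square$

**Where the original argument fails.** The proof of Theorem 5.1 in [CMMZ] uses a perturbation that preserves $\sum_je^{u_j}$, and asserts that it also preserves $\sum_je^{u_j/\rho_k}$ for every $k$. This is false in general when $\rho_k\ne1$.

**Completeness of individual scores is insufficient.** Take a single input, $C=1$, $\boldsymbol\rho=(1,1)$ and $q=(2/3,1/3)$. Let $\mathcal F$ consist of the score vectors $(s,s)$ and $(s+3,s)$ for $s\in\mathbb R$, so that each score ranges over $\mathbb R$. Vectors of the first kind predict label 2 and have surrogate risk $\log2$. Vectors of the second kind predict label 1 and have surrogate risk greater than $\frac13\log(1+e^3)>1$. Hence $(0,0)$ has surrogate regret $0$ and target regret $1/3$, contradicting (1).
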